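# Sharp Failure Bounds for an Analog Focus of Attention of Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relaxation network with a focus of attention, as designed by Mjolsness and Miranker, must decide in every clock cycle which of its $N$ neurons will use hardware that has room for only $n$. An analog circuit cannot always finish this decision in time. We determine how often it must fail. A mechanism is modeled as a map from $N$ priorities to $N$ gate values in $[0,1]$, at most $n$ of them nonzero, with sup-norm Lipschitz constant (*gain*) at most $G$.

Suppose that the priorities are independent exponential variables of mean one, and that a neuron of lowest priority never receives a nonzero gate. We prove that the number of fully open gates is then stochastically dominated by the binomial law $\mathrm{Bin}(n,e^{-2/G})$, for all $n<N$ and all $G>0$. A soft priority queue attains this law. We also treat worst-case priorities, for randomized mechanisms that select the top $n$ to within a tolerance $\varepsilon$. There we find the optimal failure probability to within a factor $1+o(1)$ when $n$ is fixed, $N\to\infty$, and $G\varepsilon\to\infty$ at most polynomially in $N$.

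Both results rest on an exact counting form of Sperner's lemma for set-valued labelings of the lattice simplex, which we prove using the maximal minors of a matrix of linear forms.

## 1 INTRODUCTION

Mjolsness and Miranker proposed that the dynamics of a neural network be chosen by *meta-optimization*: one fixes a class of implementable designs and optimizes a measure of performance over many runs. They carried this out for analog relaxation, with a factor-of-two optimality statement for Hopfield/Grossberg dynamics [MM-I, Theorem 1]. They then introduced *attention mechanisms*, which switch the most promising neurons of a large network into a small amount of hardware [MM-II]. For these they gave designs but no optimality theorem.

Attention has a difficulty of its own. A neuron that is partly selected still occupies hardware, so the selection has to be settled before the switch takes place [MM-II, section 2]. The attentive dynamics therefore includes a clock phase that restores the analog selection variables to 0 or 1. Its designers name two ways in which this phase can fail: the variables may not settle in time, or too many neurons may be selected [MM-II, section 3.3.1]. They do not estimate how often either happens.

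We ask how reliable this phase can be made, allowing any number of auxiliary neurons and any wiring, and limiting only the gain. The answer is an exact meta-optimality theorem for attention.

### 1.1 Gain and Reliability

Suppose that a cycle needs $m$ fully selected neurons, where $1\le m\le n<N$, so that $n-m$ places in the hardware are spare. Throughout the paper we write

$$s=n-m+1,\qquad B_m(x)=\Pr\big[\mathrm{Bin}(n,e^{-x})<m\big]. \tag{1}$$

For small $x$ we have $B_m(x)\sim\binom ns x^s$. Take independent exponential priorities of rate $\lambda$. We show that the least failure probability is exactly $B_m(2\lambda/G)$, among mechanisms of gain $G$ that respect the capacity $n$ and never gate a neuron of lowest priority. This value does not depend on $N$. Each spare place buys one further power of $1/G$, and no design can make it buy more.

It is classical that a continuous device cannot always make a discrete decision in bounded time [Mar81, Lam12]. When $n$ winners are allowed, the existence of a failing input follows from the Knaster–Kuratowski–Mazurkiewicz form of Sperner's lemma [KKM29]. The same lemma underlies the impossibility of set agreement in distributed computing [HS99]. Our problem is to measure the failing set exactly, at finite gain.

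The closest earlier result we know is that of Mirzakhani and Vondrák [MV17]. They found the least number of non-monochromatic cells in a Sperner labeling of the simplex-lattice hypergraph. In our terms this is the case $n=m=1$, and it is proved by translating the color classes so that they remain disjoint. Our Theorem 1 contains their count and gives an exact count for every $m\le n$.

Several other lines of work are related. Waist inequalities bound from below the measure of a neighborhood of some fiber of a continuous map [Gro03, Kla17]. Neighborhood versions of Sperner's lemma find one ball that meets many colors [VDP+23]. Epasto et al. study the tradeoff between accuracy and Lipschitz constant for soft-max functions, without a fixed bound on the number of nonzero outputs [EMMZ20]. Tran Huu et al. analyze the discontinuities of the usual top-$k$ rule in mixtures of experts [TNN+26]. Our bounds concern every bounded-gain replacement for that rule, under the hypotheses stated below.

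### 1.2 Outline

We (a) formulate the meta-optimization problem and evaluate a candidate solution, the soft priority queue (section 2); (b) solve an auxiliary problem on the integer lattice (section 3); and (c) transfer that solution to analog attention (section 4).

The lattice result is Theorem 1, in section 3.4, and its proof is the main part of the work. Theorem 2, in section 4.2, is the exact result for exponential priorities. It also shows that letting the hardware overflow, with overflow counted as failure, is worth at most a factor of two in gain. Theorem 3, in section 4.3, treats randomized mechanisms and worst-case priorities. Section 4.4 converts gain into restoration time, and section 5 summarizes the results and their limits.

## 2 ATTENTION AS A META-OPTIMIZATION PROBLEM

### 2.1 Gate Maps

Write $[N]=\{1,\dots,N\}$. Let $w_i\ge0$ be the priority of neuron $i$, for example the estimated rate $|E_{;i}|$ at which it would lower the objective function [MM-II, equation (42)]. Let $w_{(j)}$ be the $j$-th largest priority.

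A *gate map of gain $G$* is a function $\chi:[0,\infty)^N\to[0,1]^N$ such that

$$\|\chi(w)-\chi(w')\|_\infty\le G\,\|w-w'\|_\infty . \tag{2}$$

Gate $i$ is *open* if $\chi_i(w)=1$. The map has *capacity $n$* if $\chi(w)$ always has at most $n$ nonzero coordinates. It is *attentive* if

$$\chi_i(w)=0\quad\text{whenever}\quad w_i=\min_j w_j . \tag{3}$$

Condition (3) excludes a fixed window that ignores the priorities. We assume no symmetry or monotonicity, and we do not require that the best neurons be chosen.

To relate (2) to circuits, consider a system $\dot z=F(z,t)$ of any dimension, with initial state $z(0)=Z(w)$ and readout $\chi=H(z(t))$. Clamped priorities may be kept among the state variables, and the dependence of $F$ on time allows clock phases. The readout may clip at logic thresholds, so the state itself need not reach 0 or 1. Suppose that $F$ is $(1/\tau)$-Lipschitz in $z$ and that the Lipschitz constants of $Z$ and $H$ have product at most $G_0$, all in sup norm. Then Gronwall's inequality gives (2) with

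$$G=G_0\,e^{t/\tau}. \tag{4}$$

### 2.2 The Meta-Objective

Let the $w_i$ be independent, with $\Pr[w_i\ge x]=e^{-\lambda x}$. The problem is

$$\begin{aligned}
&\text{Minimize}&&\mathcal M_m[\chi]=\Pr[\text{fewer than $m$ gates of $\chi(w)$ are open}]\\
&\text{w.r.t.}&&\chi,\\
&\text{subject to}&&\chi\text{ is attentive, with gain }G\text{ and capacity }n.
\end{aligned} \tag{5}$$

### 2.3 The Soft Priority Queue

Our candidate subtracts the priority of the best excluded neuron, amplifies, and clips:

$$\chi^*_i(w)=\min\Big\{1,\ \frac G2\,\big(w_i-w_{(n+1)}\big)_+\Big\}. \tag{6}$$

It is attentive and has capacity $n$. It has gain $G$ because order statistics are 1-Lipschitz in sup norm.

We evaluate it by the memorylessness of the exponential law. This calculation is familiar from graph decomposition by exponential shifts [MPX13, MPVX15], and we claim no credit for it. Fix $w$, let $\zeta_1,\dots,\zeta_N$ be independent exponentials of rate $\lambda$, and put $y=w+\zeta$. Condition on the set $S$ of indices of the $n$ largest coordinates of $y$, and on the values of the other coordinates. This fixes $\theta=y_{(n+1)}$. The variables $y_i$, $i\in S$, remain independent, each conditioned only on $y_i>\theta$. Gate $i\in S$ is therefore open with probability

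$$\exp\Big(-\lambda\big[(\theta+2/G-w_i)_+-(\theta-w_i)_+\big]\Big)\ \ge\ e^{-2\lambda/G},$$

with equality if $w_i=0$. This proves:

**Lemma 1.** For every $w\in[0,\infty)^N$, the probability that $\chi^*(w+\zeta)$ has fewer than $m$ open gates is at most $B_m(2\lambda/G)$. Equality holds at $w=0$, so $\mathcal M_m[\chi^*]=B_m(2\lambda/G)$.

## 3 AN AUXILIARY PROBLEM ON THE LATTICE

Let $\mathbb N=\{0,1,\dots\}$. For $b\in\mathbb Z^N$ write $|b|=\sum_ib_i$, a signed sum, and put $\Delta_d=\{k\in\mathbb N^N:|k|=d\}$. Let $e_i$ be the unit vectors, $e_T=\sum_{i\in T}e_i$, and $\mathbf 1=e_{[N]}$. Inequalities between vectors are coordinatewise.

A *labeling* assigns a set $A(k)\subseteq[N]$, possibly empty, to each $k\in\Delta_d$. The auxiliary problem is

$$\begin{aligned}
&\text{Maximize}&&\#X,\quad\text{where }X=\{k\in\Delta_d:\#A(k)\ge m\},\\
&\text{w.r.t.}&&A,\\
&\text{subject to}&&\text{(a) } i\in A(k)\text{ implies }k_i\ge1,\\
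&&&\text{(b) }\#\!\!\bigcup_{k\in\Delta_d,\ b\le k\le b+\mathbf 1}\!\!A(k)\ \le n\quad\text{for all }b\in\mathbb Z^N\text{ with }|b|\ge d-n.
\end{aligned} \tag{7}$$

The labeling $A(k)=\{i\le n:k_i\ge1\}$ is feasible, and its value is

$$\beta_d=\#\{k\in\Delta_d:\text{at least $m$ of }k_1,\dots,k_n\text{ are positive}\}. \tag{8}$$

We will show that this is the maximum. Fix a feasible labeling for the rest of the section. If $X$ had more than $\beta_d$ points, it would support a nonzero solution of a certain system of linear difference equations. Constraints (a) and (b) will force every such solution to vanish.

### 3.1 Reduction to Difference Equations

Let $U=\mathbb R^m$ and $V=\mathbb R^n$, and for $i\in[N]$ put

$$\alpha_i=(1,i,\dots,i^{m-1})\in U,\qquad c_i=(1,i,\dots,i^{n-1})\in V.$$

Any $m$ of the $\alpha_i$ are linearly independent, and so are any $n$ of the $c_i$. For $T\subseteq[N]$, let $c_T$ be the exterior product of the $c_i$, $i\in T$, in increasing order. Let $\alpha_T$ be the matrix with columns $\alpha_i$, $i\in T$, and let $x^T=\prod_{i\in T}x_i$.

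Over the ring $R=\mathbb R[x_1,\dots,x_N]$ form the $n\times m$ matrix $L=\sum_ix_i\,c_i\alpha_i^{\mathsf T}$, with columns $v_1,\dots,v_m$. By the Cauchy–Binet formula,

$$\omega:=v_1\wedge\dots\wedge v_m=\sum_{\#T=m}\det(\alpha_T)\,x^T\,c_T . \tag{9}$$

Let $I$ be the ideal generated by the coordinates of $\omega$, which are the maximal minors of $L$. Let $I_d$ be its part of degree $d$.

We use the following theorem of Eagon and Northcott [EN62; Eis95, section A2.6]. The maximal minors of an $n\times m$ matrix of linear forms generate an ideal of codimension at most $n-m+1$. When equality holds, the quotient ring has a graded free resolution whose ranks and degree shifts depend only on $m$ and $n$. In particular, all such ideals of $R$ of codimension $s=n-m+1$ have the same Hilbert function.

Apply this first to the matrix obtained from $L$ by setting $x_i=0$ for $i>n$. Its minors generate the ideal

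$$J=(x^T:\ T\subseteq[n],\ \#T=m),$$

which has codimension $s$ and satisfies $\dim J_d=\beta_d$. The complex zero set of $I$ is a cone. Its intersection with the subspace $\{x_i=0\text{ for }i>n\}$ consists of the points of that subspace with fewer than $m$ nonzero coordinates, and so has dimension $m-1$. The cone therefore has dimension at most $(m-1)+(N-n)=N-s$. Hence $I$ also has codimension $s$, and

$$\dim I_d=\beta_d. \tag{10}$$

Suppose that $\#X>\beta_d$. Then some nonzero function $\varphi:\mathbb Z^N\to\mathbb R$, supported on $X$, defines a linear functional $x^k\mapsto\varphi(k)$ that annihilates $I_d$. Explicitly,

$$\sum_{\#T=m}\det(\alpha_T)\,\varphi(b+e_T)\,c_T=0\qquad\text{for every }b\in\mathbb N^N. \tag{11}$$

It remains to prove that a function supported on $X$ and satisfying (11) is zero. Note that (11) is not asserted when $b$ has a negative coordinate.

### 3.2 An Exact Sequence

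For $P\subseteq[N]$ put

$$\Omega_P=\{b\in\mathbb Z^N: b_i\ge0\text{ for all }i\notin P\},$$

and let $M_P$ be the space of finitely supported real functions on $\Omega_P$. It is an $R$-module under the shifts $(x_i\xi)(b)=\xi(b+e_i)$. For $P'\subseteq P$, restriction $M_P\to M_{P'}$ is $R$-linear.

Define

$$Y^0=\mathbb R,\qquad Y^j=\Lambda^{m+j-1}V\otimes\mathrm{Sym}^{j-1}U\quad(1\le j\le s).$$

An operator $D$ takes $Y^j$-valued functions to $Y^{j+1}$-valued functions:

$$(D\xi)(b)=\begin{cases}\displaystyle\sum_{\#T=m}\det(\alpha_T)\,\xi(b+e_T)\,c_T,&j=0,\\[3mm] \displaystyle\sum_{i=1}^N\big((c_i\wedge\cdot)\otimes(\alpha_i\,\cdot)\big)\,\xi(b+e_i),&1\le j<s.\end{cases} \tag{12}$$

Thus $D$ is multiplication by $\omega$ at the first step. At later steps it is $\sum_{l=1}^m(v_l\wedge\cdot)\otimes(u_l\,\cdot)$, where $u_1,\dots,u_m$ is the standard basis of $U$. Since $v_l\wedge\omega=0$, the $v_l$ anticommute, and the $u_l$ commute, we have $D^2=0$. Equation (11) says that $D\varphi$ vanishes on $\mathbb N^N$.

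Now let $m\le\#P\le n$. Choose a basis of $V$ containing the $c_p$, $p\in P$, and choose $T\subseteq P$ with $\#T=m$. Let $\mu\in R$ be the coefficient of $c_T$ in $\omega$, in the induced basis of $\Lambda^mV$. By (9),

$$\mu=\det(\alpha_T)\,x^T+(\text{terms each divisible by some }x_i\text{ with }i\notin P).$$

The shifts $x_p$, $p\in P$, are invertible on $M_P$. So $\mu$ acts there as $\det(\alpha_T)x^T(1-\nu)$, where each application of $\nu$ lowers by at least one the largest value of $\sum_{i\notin P}b_i$ on the support of a function. This sum is nonnegative on $\Omega_P$, so a power of $\nu$ annihilates any given function. Hence $\mu$ acts invertibly, and $M_P$ is a module over $R[1/\mu]$.

Over $R[1/\mu]$, the vectors $v_1,\dots,v_m$ together with the $n-m$ chosen basis vectors outside $\{c_p:p\in T\}$ form a basis, since their determinant is $\pm\mu$. In this basis $D$ has constant real coefficients, so exactness may be checked over $\mathbb R$.

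On $\Lambda(v_1,\dots,v_m)\otimes\mathrm{Sym}\,U$, the operator $\sum_l(v_l\wedge\cdot)\otimes(u_l\,\cdot)$ gives the Koszul complex of the variables $u_1,\dots,u_m$. Its cohomology is spanned by $v_1\wedge\dots\wedge v_m\otimes1$. Tensor this complex with the exterior algebra on the remaining basis vectors, and keep the part in which exterior degree minus symmetric degree equals $m$. The result is $Y^1\to\dots\to Y^s$. Its only cohomology is the line spanned by $\omega$ in $Y^1$, and this line is the injective image of $Y^0$. We have obtained:

**Lemma 2.** If $m\le\#P\le n$, the sequence

$$0\to M_P\otimes Y^0\xrightarrow{D}M_P\otimes Y^1\xrightarrow{D}\cdots\xrightarrow{D}M_P\otimes Y^s\to0$$

is exact.

### 3.3 Chains in the Lattice

We next build from $\varphi$ a sequence of chains that lie in the unit cubes controlled by constraint (b).

The cells of the cubical grid are the boxes $[a,a']$ with integer corners and $a\le a'\le a+\mathbf 1$. We call $a'$ the *top* of the cell. Say that the cell is *attached* to $k\in X$ if

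$$a'\le k\le a+\mathbf 1\qquad\text{and}\qquad|a|\ge d-n. \tag{13}$$

Every face of a cell attached to $k$ is attached to $k$. So the attached cells form a finite complex $W$. We write $C_j(\cdot)$ for real cellular chains and $\partial$ for the boundary.

For $b\in\mathbb Z^N$, consider chains in the orthant above $b$. Let $\pi_b$ send every vertex to the vertex $[b]$, and every cell of positive dimension to zero. Boxes are contractible, so induction on dimension gives a linear map $h_b$, raising dimension by one, such that

$$\partial h_b+h_b\partial=\mathrm{id}-\pi_b,\qquad h_b[a,a']\text{ is a chain in the box }[b,a']. \tag{14}$$

Define functions $\gamma_j$ on $\mathbb Z^N$, whose values are $j$-chains with coefficients in $Y^j$, by

$$\gamma_0(b)=\varphi(b)\,[b],\qquad\gamma_j(b)=h_b\big((D\gamma_{j-1})(b)\big)\quad(1\le j\le s). \tag{15}$$

Here $D$ acts on the argument and the coefficients as in (12). It does not move cells, so it commutes with $\partial$.

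We claim that for $1\le j\le s$,

$$\gamma_j(b)\in\sum_{\substack{\#T=m+j-1\\ b+e_T\in X}}C_j\big([b,b+e_T]\big)\otimes c_T\otimes\mathrm{Sym}^{j-1}U. \tag{16}$$

By (14), it suffices to show that $(D\gamma_{j-1})(b)$ lies in the same sum with $C_{j-1}$ in place of $C_j$. This also shows that (15) is well defined. For $j=1$ it is immediate from (12). For $j\ge2$, consider a term of $\gamma_{j-1}(b+e_i)$ indexed by a set $T'$. If $i\in T'$, the term is annihilated, because $c_i\wedge c_{T'}=0$. Otherwise it gives a term indexed by $T=T'\cup\{i\}$, with a chain in $[b+e_i,b+e_T]\subseteq[b,b+e_T]$. This proves (16).

In (16) we have $\#T\le n$, so $|b|\ge d-n$ and all cells of $[b,b+e_T]$ are attached to $b+e_T$. Thus $\gamma_j$ has finite support and takes values in $C_j(W)\otimes Y^j$.

Finally consider the remainders $r_j=D\gamma_{j-1}-\partial\gamma_j$. By (14),

$$r_j(b)=(\pi_b+h_b\partial)\big((D\gamma_{j-1})(b)\big).$$

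For $j=1$ this equals $[b]\otimes(D\varphi)(b)$. By (11) it vanishes unless $b$ has a negative coordinate. For $j\ge2$ the term in $\pi_b$ vanishes, and

$$\partial D\gamma_{j-1}=D(D\gamma_{j-2}-r_{j-1})=-Dr_{j-1}.$$

Hence $r_j(b)=-h_b\big((Dr_{j-1})(b)\big)$. By (14), $h_b$ never raises the top of a cell. Induction on $j$ now gives the last assertion of:

**Lemma 3.** Let $\varphi$ be supported on $X$ and satisfy (11). There are finitely supported functions $\gamma_j:\mathbb Z^N\to C_j(W)\otimes Y^j$, $0\le j\le s$, with $\gamma_0(b)=\varphi(b)[b]$ and the following property. For $j\ge1$, every cell occurring in $(D\gamma_{j-1}-\partial\gamma_j)(b)$ has a top $a'\ge b$ with at least one negative coordinate.

### 3.4 Solution of the Auxiliary Problem

We now use the labels. For a cell $\sigma=[a,a']$ of $W$, put

$$P(\sigma)=\bigcup\{A(k):\ k\in X,\ \sigma\text{ is attached to }k\}.$$

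This set has three properties.

1. We have $m\le\#P(\sigma)\le n$, by the definition of $X$ and by constraint (b) at $b=a$.
2. If $\sigma'$ is a face of $\sigma$, then $P(\sigma')\supseteq P(\sigma)$.
3. If $a'_p<0$, then $p\notin P(\sigma')$ for every face $\sigma'$ of $\sigma$, including $\sigma$ itself. Indeed, (13) forces $k_p=0$ for any $k$ to which $\sigma'$ is attached, and constraint (a) applies.

Let $\Pi$ be the simplicial complex whose $i$-simplices are the flags

$$F=(P_0\subsetneq\dots\subsetneq P_i),\qquad P_i\subseteq[N],\quad m\le\#P_0,\quad\#P_i\le n.$$

Write $\overline F$ for the largest set in $F$. The dimension of $\Pi$ is $n-m=s-1$.

By properties 1 and 2, $\sigma\mapsto P(\sigma)$ is a simplicial map from the barycentric subdivision of $W$ to $\Pi$. Composing it with the subdivision operator gives a chain map $f:C_*(W)\to C_*(\Pi)$ that sends vertices to vertices. Let $f_F(\sigma)$ be the coefficient of $F$ in $f(\sigma)$. The flags occurring in $f(\sigma)$ consist of sets $P(\sigma')$ with $\sigma'$ a face of $\sigma$. So property 3 gives

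$$f_F([a,a'])=0\qquad\text{if }a'_p<0\text{ for some }p\in\overline F. \tag{17}$$

We finish with a diagram chase of the kind used to compare Čech and de Rham cohomology [BT82]. Put

$$Q_i^j=\bigoplus_{\dim F=i}M_{\overline F}\otimes Y^j .$$

The operator $D$ acts on each summand. Define $\partial:Q_i^j\to Q_{i-1}^j$ as the simplicial boundary, with each function restricted to the domain belonging to the smaller flag. Then $\partial^2=0$ and $\partial D=D\partial$. Let $\Sigma:Q_0^0\to M_\emptyset$ restrict all components to $\mathbb N^N$ and add them. Then $\Sigma\partial=0$.

Define $g_j\in Q_j^j$ by

$$(g_j)_F(b)=f_F(\gamma_j(b)),\qquad b\in\Omega_{\overline F}.$$

These elements satisfy

$$\Sigma g_0=\varphi,\qquad\partial g_j=Dg_{j-1}\quad(1\le j\le s),\qquad g_s=0. \tag{18}$$

The first identity holds because $f$ sends vertices to vertices. The last holds because $\Pi$ has no $s$-simplices. For the middle identity, $f$ is a chain map, so

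$$(Dg_{j-1}-\partial g_j)_F(b)=f_F(r_j(b))\qquad\text{for }b\in\Omega_{\overline F}.$$

By Lemma 3, each cell of $r_j(b)$ has a top $a'$ with $b_p\le a'_p<0$ for some $p$. Since $b\in\Omega_{\overline F}$, this $p$ belongs to $\overline F$. By (17) the cell contributes zero.

We now construct $y_j\in Q_j^{j-1}$, with the convention $Q_0^{-1}=0$, such that

$$g_j=Dy_j+\partial y_{j+1}\qquad(0\le j\le s). \tag{19}$$

For $j=s$ take $y_s=y_{s+1}=0$. If (19) holds for some $j\ge1$, then (18) gives

$$D(g_{j-1}-\partial y_j)=\partial(g_j-Dy_j)=\partial^2y_{j+1}=0.$$

Lemma 2, applied to each summand, supplies $y_{j-1}$ with $g_{j-1}-\partial y_j=Dy_{j-1}$. This is (19) for $j-1$.

At $j=0$ we get $g_0=\partial y_1$, and so $\varphi=\Sigma\partial y_1=0$. By section 3.1 it follows that $\#X\le\beta_d$, which solves the auxiliary problem.

**Theorem 1.** Let $1\le m\le n<N$ and $d\ge0$. If a labeling of $\Delta_d$ satisfies constraints (a) and (b) of (7), then

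$$\#\{k\in\Delta_d:\#A(k)\ge m\}\ \le\ \#\{k\in\Delta_d:\text{at least $m$ of }k_1,\dots,k_n\text{ are positive}\}.$$

A single labeling attains equality for all $m$. In particular, the least possible number of points with no label is $\binom{d+N-n-1}{N-n-1}$.

For $n=N-1$ and $m=1$, the theorem says that some point is unlabeled. This is Sperner's lemma for the subdivision of the simplex by unit cubes.

The case $n=m=1$ gives [MV17, Proposition 1]. Given a Sperner coloring of $\Delta_{d+1}$, label $k\in\Delta_d$ with the color of the cell $\{k+e_i:i\in[N]\}$ if that cell is monochromatic, and leave $k$ unlabeled otherwise. Constraint (a) follows from the Sperner condition. Constraint (b) holds because the cells of $b+e_i$ and $b+e_j$ share a vertex. Hence at least $\binom{d+N-2}{N-2}$ cells are not monochromatic.

## 4 SOLUTION OF THE META-OPTIMIZATION PROBLEM

### 4.1 From the Lattice to the Continuum

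Let $w\mapsto\mathcal A(w)\subseteq[N]$ be measurable on $[0,\infty)^N$, and let $\eta>0$. Assume that

$$\begin{aligned}
&\text{(a) } i\in\mathcal A(w)\text{ implies }w_i\ge\eta;\\
&\text{(b) on any closed axis-parallel cube of side $\eta$ in $[0,\infty)^N$,}\\
&\qquad\text{the union of the sets $\mathcal A(w)$ has at most $n$ elements.}
\end{aligned} \tag{20}$$

Let the $w_i$ be independent exponentials of rate $\lambda$. Write $w=u+\eta k$ with $u\in[0,\eta)^N$ and $k\in\mathbb N^N$. Then $u$ and $k$ are independent, and each value of $k$ has probability $(1-q)^Nq^{|k|}$, where $q=e^{-\lambda\eta}$. Given $u$ and $|k|=d$, the point $k$ is therefore uniform on $\Delta_d$.

For fixed $u$, the labeling $A(k)=\mathcal A(u+\eta k)$ is feasible for (7). Constraint (a) holds because $u_i<\eta$. Constraint (b) holds because the nonnegative lattice points of $[b,b+\mathbf 1]$ lie in $[b_+,b_++\mathbf 1]$, where $b_+$ is the coordinatewise positive part of $b$.

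By Theorem 1, the probability that $\#\mathcal A(w)\ge m$ is at most the probability that at least $m$ of $k_1,\dots,k_n$ are positive. These $n$ events are independent, and each has probability $q$. We conclude:

**Lemma 4.** Under (20), with independent exponential priorities of rate $\lambda$,

$$\Pr[\#\mathcal A(w)<m]\ \ge\ B_m(\lambda\eta).$$

### 4.2 Exact Solution for Exponential Priorities

Let $\chi$ have gain $G$ and capacity $n$, and put

$$\mathcal A(w)=\{i:\chi_i(w)=1\text{ and }w_i\ge2/G\}.$$

This satisfies (20) for every $\eta<2/G$. Indeed, a gate that is open anywhere in a cube of side $\eta$ has value at least $1-G\eta/2>0$ at the center, where at most $n$ gates are nonzero. Letting $\eta$ increase to $2/G$ in Lemma 4 gives

$$\Pr\big[\#\{i:\chi_i(w)=1,\ w_i\ge2/G\}<m\big]\ \ge\ B_m(2\lambda/G). \tag{21}$$

For an attentive map, the condition $w_i\ge2/G$ is automatic. Given $w$ and $i$, put $w'_i=w_i/2$ and $w'_j=\max(w_j,w_i/2)$ for $j\ne i$. Then $\chi_i(w')=0$ by (3), and $\|w-w'\|_\infty\le w_i/2$. Hence

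$$\chi_i(w)\le Gw_i/2. \tag{22}$$

Together, (21) and (22) give $\mathcal M_m[\chi]\ge B_m(2\lambda/G)$.

Now drop the capacity constraint, and say that $\chi$ *overflows* at $w$ if more than $n$ gates are nonzero there. Let $\mathcal A(w)$ be empty at such points, and the set of open gates elsewhere. Take $\eta<1/G$. Condition (20a) follows from (22), which did not use capacity. For (20b), we may assume that the cube contains a point $w^0$ without overflow. Any gate open somewhere in the cube is at least $1-G\eta>0$ at $w^0$, so there are at most $n$ such gates. Lemma 4 applies, and we let $\eta$ increase to $1/G$.

Combining these bounds with Lemma 1 gives the solution of (5).

**Theorem 2.** Let $1\le m\le n<N$, let the priorities be independent exponentials of rate $\lambda$, and let $\chi$ be an attentive gate map of gain $G>0$.

(i) If $\chi$ has capacity $n$, then

$$\mathcal M_m[\chi]\ \ge\ B_m(2\lambda/G)\ =\ \mathcal M_m[\chi^*].$$

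Thus the number of open gates is stochastically dominated by $\mathrm{Bin}(n,e^{-2\lambda/G})$, and the soft priority queue (6) solves (5) for all $m$ and $\lambda$ at once.

(ii) Without the capacity assumption,

$$\Pr[\chi\text{ overflows or has fewer than $m$ open gates}]\ \ge\ B_m(\lambda/G).$$

### 4.3 Worst-Case Priorities

We now remove the distributional assumption, and replace (3) by a requirement of accuracy. A gate map has *tolerance* $\varepsilon>0$ if

$$\chi_i(w)=1\quad\text{implies}\quad w_i\ge w_{(n)}-\varepsilon . \tag{23}$$

A *randomized mechanism* draws a gate map from a jointly measurable family, independently of $w$. The problem is

$$\begin{aligned}
&\text{Minimize}&&\sup_w\ \Pr[\text{fewer than $m$ gates of $\chi(w)$ are open}]\\
&\text{w.r.t.}&&\text{randomized mechanisms},\\
&\text{subject to}&&\text{every map drawn has gain $G$, capacity $n$ and tolerance $\varepsilon$.}
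\end{aligned} \tag{24}$$

Let $\mathcal V_m$ be the infimum. Put $\rho=2/(G\varepsilon)$, and let $K$ be any real number with $2n\le K<N$.

For a lower bound, draw independent exponential priorities of rate

$$\lambda=\frac{\ln(N/K)}{\varepsilon+2/G}.$$

The number of priorities that are at least $\varepsilon+2/G$ is binomial with mean $K$. By the Chernoff bound, it is less than $n\le K/2$ with probability at most $e^{-K/8}$. Outside that event, (23) shows that every open gate has $w_i\ge2/G$. By (21), each admissible map fails with probability at least $B_m(2\lambda/G)-e^{-K/8}$. Averaging over the mechanism gives the same lower bound for $\mathcal V_m$.

For an upper bound, use the map $w\mapsto\chi^*(w+\zeta)$. Here the $\zeta_i$ are independent exponentials of rate $\ln(NK)/\varepsilon$, conditioned on all being at most $\varepsilon$. The map has gain $G$ and capacity $n$. It has tolerance $\varepsilon$, since an open gate satisfies

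$$w_i+\varepsilon\ \ge\ w_i+\zeta_i\ \ge\ (w+\zeta)_{(n)}\ \ge\ w_{(n)}.$$

The conditioning event has probability at least $1-1/K$. By Lemma 1, the failure probability at every $w$ is at most $B_m(\rho\ln(NK))/(1-1/K)$.

To compare the two bounds we use

$$B_m(x)\le B_m(\kappa x)\le\kappa^sB_m(x)\quad(\kappa\ge1),\qquad B_m(x)\ge(1-e^{-x})^s. \tag{25}$$

To see these, note that $B_m(x)$ is the probability of at least $s$ successes in $n$ trials with success probability $p(x)=1-e^{-x}$. The first and last inequalities follow at once. For the middle one, start from trials with probability $p(\kappa x)$ and retain each success with probability $p(x)/p(\kappa x)\ge1/\kappa$.

Now fix $n$ and take $K=(\ln N)^2$. If $N\to\infty$ and $\rho\to0$, the arguments of $B_m$ in both bounds are $(1+o(1))\rho\ln N$. If also $\rho\ge N^{-C}$ for a fixed $C$, then $e^{-K/8}$ is negligible beside $B_m(\rho\ln N)$, by the last inequality in (25). This completes the proof of:

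**Theorem 3.** Let $1\le m\le n$, $2n\le K<N$, and $\rho=2/(G\varepsilon)$. The value of problem (24) satisfies

$$B_m\!\Big(\frac{\rho\ln(N/K)}{1+\rho}\Big)-e^{-K/8}\ \le\ \mathcal V_m\ \le\ \frac K{K-1}\,B_m\big(\rho\ln(NK)\big).$$

If $n$ and $C>0$ are fixed, $N\to\infty$, and $\rho\to0$ with $\rho\ge N^{-C}$, then

$$\mathcal V_m=(1+o(1))\;B_m\!\Big(\frac{2\ln N}{G\varepsilon}\Big).$$

In this regime the soft priority queue with truncated exponential shifts is asymptotically optimal.

### 4.4 Notes on the Solution

Theorem 2 determines the exchange rate between spare hardware and restoration time. Consider an attentive circuit obeying (4), with exponential priorities of rate $\lambda$. Suppose that its failure probability, including overflow, is at most $p\le2^{-s}$. Theorem 2(ii) and (25) give $1-e^{-\lambda/G}\le p^{1/s}$, and hence $\lambda/G\le2p^{1/s}$. Therefore

$$\frac t\tau\ \ge\ \frac{\ln(1/p)}{n-m+1}+\ln\frac{\lambda}{2G_0}. \tag{26}$$

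Conversely, take $z_i(0)=(G_0/2)(w_i-w_{(n+1)})$, let $\dot z=z/\tau$, and clip the output to $[0,1]$. This realizes (6) with the gain (4). Since $B_m(x)\le(nx)^s$, it has failure probability at most $p$ once $t/\tau$ exceeds the right side of (26) by $\ln(4n)$. So as $p\to0$, with $m$, $\tau$ and $G_0$ fixed, one spare place halves the necessary restoration time to leading order, and two spare places divide it by three. Auxiliary neurons cannot improve these ratios.

Theorem 2(i) also controls partly open gates. For $0<\theta\le1$, apply it to $\min(1,\chi/\theta)$, which has gain $G/\theta$. It follows that for each $m\le n$ the $m$-th largest gate value of $\chi$ is stochastically dominated by that of $\chi^*$.

The lower bounds of Theorem 2 extend to priorities $w_i=\Psi(\zeta_i)$, where the $\zeta_i$ are independent exponentials of rate $\lambda$ and $\Psi\ge0$ is nondecreasing and 1-Lipschitz. Composition with $\Psi$ preserves all the hypotheses on $\chi$. This covers uniform priorities on $[0,1]$, with $\lambda=1$, although we do not claim that the bounds are attained there.

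## 5 DISCUSSION AND CONCLUSIONS

We have solved a meta-optimization problem for the step in which an attentive network turns analog priorities into a definite focus. For independent exponential priorities, the soft priority queue is exactly the most reliable attentive mechanism of given gain and capacity. With random shifts, it is also asymptotically optimal against worst-case priorities in the regime of Theorem 3. Both lower bounds come from one exact count on the lattice simplex.

These results concern a single clock cycle, and they do not bound the total cost of a relaxation in which successive priorities are correlated. For mechanisms that may overflow, the optimum is located only to within a factor of two in gain. The additive term in Theorem 3 makes its lower bound uninformative when $N$ is fixed and $G\to\infty$. Finally, Theorem 1 counts points that lack labels. This differs from the number of many-colored cells in a total labeling, which Mirzakhani and Vondrák also ask about [MV17, section 7] and which we have not treated.
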